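# Reading the Koopman spectrum from over-sampled Dynamic Mode Decomposition, with and without mean subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Companion matrix form of Dynamic Mode Decomposition (DMD), the model order $n$ grows with the training set. We determine what this algorithm, with the minimum-norm fit, computes as $n\to\infty$. The system is ergodic and measure-preserving, and the dictionary is fixed and bounded. It need not be Koopman invariant or have finitely many modes. One scalar observable without delays is allowed.

The DMD eigenvalues split according to how much they decay over the training window. Almost surely, the persistent ones accumulate exactly at the Koopman eigenvalues present in the data. Each of these is located to within $O(1/n)$ for a set of $n$ of positive density. The damped ones, weighted by an explicit function of their decay, recover the continuous part of the spectral measure, singular continuous spectrum included. This second statement holds in ensemble mean over well-conditioned runs, and for a single run in probability under a fourth-moment bound. Mean subtraction removes the eigenvalue $1$, retains all the others, and never worsens our bound on their accuracy.

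## 1. Introduction

The Koopman operator describes a nonlinear system through a linear spectral decomposition [12]. For a stationary process, its eigenvalues account for sustained oscillations and its continuous spectrum accounts for the rest. DMD [13, 15] is the most common way of estimating this decomposition from data.

Whether the temporal mean should be removed first has long been disputed. Chen, Tu and Rowley [4] found that doing so can turn Companion DMD into a temporal Discrete Fourier Transform (DFT), whose eigenvalues ignore the data. Towne, Schmidt and Colonius [17] regard this as desirable for stationary flows. Hirsh and co-workers [7] recommend a different centering.

Seenivasaharagavan, Korda, Arbabi and Mezić [16] characterized DMD-DFT equivalence. They proved that it disappears when the data are linearly consistent and the model order exceeds the number of Koopman modes. Under such assumptions, they also showed that uncentered DMD recovers the Koopman eigenvalues. Their analysis requires a finite number of modes, which excludes chaos and measurement noise. It also leaves open what mean-subtracted DMD computes once it is no longer a DFT.

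We answer this question for ergodic systems. Our results (Theorems 4.1 and 4.5, with their corollaries) can be paraphrased as follows.

**Theorem 1.1.** *Observe an ergodic measure-preserving system through a fixed, bounded, non-constant dictionary. Apply minimum-norm Companion DMD to $n+1$ consecutive snapshots, with or without mean subtraction. Given $0<\eta<1$, call a DMD eigenvalue $\zeta$ persistent if $|\zeta|^n>\eta$, and damped otherwise. Let $n\to\infty$ and then $\eta\to0$.*

1. *Almost surely, the persistent eigenvalues accumulate exactly at the Koopman eigenvalues with non-zero Koopman mode. Mean subtraction deletes the eigenvalue $1$ from this set and nothing else.*
2. *The measure*
$$\sum_{\zeta\ne0\ \mathrm{damped}}|\zeta|^{2n}\log\frac1{|\zeta|^{2n}}\;\delta_{\zeta/|\zeta|},$$
*averaged over the initial conditions that give a well-conditioned fit, converges weakly to the continuous part of the spectral measure of the orthonormalized dictionary. The proportion of such initial conditions tends to one.*

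Thus the eigenvalues usually discarded as spurious carry the continuous spectrum. The reason is a second, asymptotic form of DMD-DFT equivalence (Theorem 4.6): the power spectrum of the DFT reappears in the moduli of the DMD eigenvalues.

Section 2 fixes notation. Section 3 recalls the algorithms and reviews earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 lists what remains open. The main proofs are in the appendices.

## 2. Notation

Vectors and matrices are bold. The symbols $\mathbf A^H$ and $\mathbf A^\dagger$ denote the Hermitian transpose and the Moore-Penrose pseudo-inverse, and $|\cdot|$ is the Euclidean norm.

The unit circle is $\mathbb T$, with normalized arc length $d\xi$. For a measure $\rho$ on $\mathbb T$ we write $\rho(f)=\int f\,d\rho$. Inner products are linear in the first argument. Eigenvalues and zeros are counted with multiplicity.

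For $0\le r<1$, the function
$$S_r(\xi):=\frac{\sqrt{1-r^2}}{1-r\xi}$$
is a unit vector of $L^2(\mathbb T)$, and $|S_r|^2$ is the Poisson kernel.

## 3. Preliminaries

### 3.1. The Koopman operator

Throughout, $\Gamma$ is an ergodic measure-preserving map of a probability space $(\Omega,\nu)$, and $x_j:=\Gamma^j(x)$. The Koopman operator $Ug:=g\circ\Gamma$ is an isometry of $L^2(\nu)$. Each eigenvalue $\lambda$ is simple, lies on $\mathbb T$, and has an eigenfunction with $|\phi_\lambda|=1$.

The spectral measure $\rho_g$ of $g$ is defined by $\rho_g(\xi^j)=\langle U^jg,g\rangle$ for $j\ge0$. Let $g^c$ be the component of $g$ orthogonal to all eigenfunctions. Then $\rho_g^c:=\rho_{g^c}$ is the continuous part of $\rho_g$.

Besides the ergodic theorems of Birkhoff and von Neumann, we use the uniform Wiener-Wintner theorem [2, 3]. It states that for every $g\in L^2(\nu)$, almost surely,
$$\sup_{\xi\in\mathbb T}\Big|\frac1N\sum_{j<N}g^c(x_j)\xi^j\Big|\longrightarrow0. \tag{1}$$

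### 3.2. Dynamic Mode Decomposition

Fix a bounded measurable dictionary $\boldsymbol\psi:\Omega\to\mathbb C^m$ that is not almost everywhere constant. Its Koopman mode at $\lambda$ is $\boldsymbol\psi_\lambda:=\int\boldsymbol\psi\,\overline{\phi_\lambda}\,d\nu$. From the snapshots $\mathbf z_j:=\boldsymbol\psi(x_j)$, $0\le j\le n$, DMD forms
$$\mathbf X:=[\mathbf z_0\ \cdots\ \mathbf z_{n-1}],\qquad \mathbf c:=\mathbf X^\dagger\mathbf z_n,\qquad p_n(z):=z^n-\sum_{j<n}c_jz^j .$$
This is the algorithm of [16]. The DMD eigenvalues are the zeros of $p_n$.

For a simple zero $\zeta$, the coefficient vector of $p_n(z)/\big((z-\zeta)p_n'(\zeta)\big)$ is an eigenvector of the Companion matrix. Its image under $\mathbf X$ is the DMD mode $\mathbf d_\zeta$. With this scaling, $\mathbf z_j=\sum_\zeta\zeta^j\mathbf d_\zeta$ for $j<n$ whenever all the zeros are simple [6].

### 3.3. Mean-subtracted DMD ($\mu$DMD)

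The algorithm $\mu$DMD is DMD applied to $\mathbf z_j-\boldsymbol\mu$, where $\boldsymbol\mu$ is the mean of the $n+1$ snapshots. It is equivalent to a DFT when $p_n(z)=1+z+\dots+z^n$. For a fixed dictionary, this can only happen finitely often.

**Proposition 3.1.** *Along any trajectory, $\mu$DMD is equivalent to a DFT for at most $m$ values of $n$.*

*Proof.* By [16], equivalence holds if and only if the constant vector is orthogonal to the null space of the centered matrix $\mathbf X$. This means that some $\mathbf u$ satisfies $\mathbf u^H(\mathbf z_j-\boldsymbol\mu)=1$ for all $j<n$. Then $\boldsymbol\mu$, and hence $\mathbf z_n$, lies outside the affine hull of $\mathbf z_0,\dots,\mathbf z_{n-1}$. The dimension of that hull can increase at most $m$ times. ∎

We treat the two algorithms together.

**Definition 3.2 (Observed space).** Let $\mathcal V\subset L^2(\nu)$ be the span of the $\psi_i$ for DMD, and of the $\psi_i-\int\psi_i\,d\nu$ for $\mu$DMD. Let $\mathcal P$ be the orthogonal projector onto $\mathcal V$, and let $\boldsymbol\chi=(\chi_1,\dots,\chi_q)^T$ be an orthonormal basis. The set of *visible* Koopman eigenvalues is
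$$\Lambda:=\{\lambda:\mathcal P\phi_\lambda\neq0\}.$$

For DMD, $\Lambda=\{\lambda:\boldsymbol\psi_\lambda\ne\mathbf 0\}$. For $\mu$DMD it is the same set without $1$. It is countable and may be dense in $\mathbb T$.

**Definition 3.3 (Regular run).** Let $\tilde{\boldsymbol\chi}$ be $\mathbf 0$ for DMD, and the mean of $\boldsymbol\chi(x_0),\dots,\boldsymbol\chi(x_n)$ for $\mu$DMD. A run is *regular* if
$$\mathbf G_n:=\frac1n\sum_{j<n}(\boldsymbol\chi(x_j)-\tilde{\boldsymbol\chi})(\boldsymbol\chi(x_j)-\tilde{\boldsymbol\chi})^H\succeq\tfrac12\mathbf I .$$

This is the meaning of "well-conditioned" in Theorem 1.1. Almost surely $\mathbf G_n\to\mathbf I$, so all sufficiently long runs are regular.

### 3.4. Earlier convergence results

For finite sums of exponentials, the minimum-norm polynomial is classical in linear prediction. Kumaresan [10] showed that its extraneous zeros lie inside the unit circle; see [11] for its use with noisy data.

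Arbabi and Mezić [1] proved convergence of Hankel DMD for observables in a finite-dimensional invariant subspace. Extended DMD with a fixed dictionary converges to the compression of $U$ to that dictionary, so its spectral guarantees require the dictionary to grow [8]. Korda, Putinar and Mezić [9] showed that Hankel DMD eigenvalues equidistribute on $\mathbb T$ when the spectral density is bounded away from zero. Their limiting distribution then says nothing about the shape of the spectrum.

The Koopman spectrum can be recovered by methods designed for that purpose, such as harmonic averages [12], Christoffel-Darboux kernels [9] and smoothed spectral measures [5]. We show that the original DMD algorithm already contains this information in its eigenvalues, with a dictionary that never grows.

## 4. What over-sampled DMD computes

### 4.1. Persistent eigenvalues and the point spectrum

For $\lambda\in\Lambda$ and $a\in\mathbb C$, define
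$$a_\lambda(x):=\frac{(\mathcal P\phi_\lambda)(x)}{\phi_\lambda(x)},\qquad F_a(s):=1-a\,\frac{e^s-1}{s}.$$
The function $a_\lambda$ is bounded, and $F_a$ is entire.

**Theorem 4.1.** *For either algorithm and almost every $x$, the following hold.*

1. *For each $\eta\in(0,1)$ there are a finite set $\Lambda_\eta\subset\Lambda$ and a number $R_\eta$, both independent of $x$, with this property. For all large $n$, every DMD eigenvalue with $|\zeta|^n\ge\eta$ lies within $R_\eta/n$ of a point of $\Lambda_\eta$.*
2. *For $\lambda\in\Lambda$ and $z=\lambda e^{-s/n}$,*
$$z^{-n}p_n(z)-F_{a_\lambda(x_n)}(s)\longrightarrow0\quad\text{locally uniformly in }s\in\mathbb C.$$
3. *Suppose $a_\lambda(x_n)\to a$ along a subsequence, and $s$ is a simple zero of $F_a$. Along that subsequence there are simple DMD eigenvalues $\zeta_n=\lambda e^{-s_n/n}$ with $s_n\to s$, and*
$$\mathbf d_{\zeta_n}\longrightarrow w(a,s)\,\phi_\lambda(x)\boldsymbol\psi_\lambda,\qquad w(a,s):=\frac{(1-a)e^s}{s+a-1},\quad w(1,0):=1 .$$

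*Proof.* See Appendix A.2. ∎

For $a\neq0$, the non-zero roots of $F_a$ have the form $-a-W_k(-ae^{-a})$, where $W_k$ is a branch of the Lambert function. The pattern of DMD eigenvalues near $\lambda$ therefore depends on the system through one complex number.

**Corollary 4.2 (No missing and no spurious eigenvalues).** *Almost surely,*
$$\Lambda=\bigcup_{0<\eta<1}\big\{\text{subsequential limits, as }n\to\infty,\text{ of zeros of }p_n\text{ with }|\zeta|^n>\eta\big\}.$$
*Moreover, for $\lambda\in\Lambda$ and $\delta>0$ there is an $R$ such that every large $n$ with $|a_\lambda(x_n)|\ge\delta$ yields a DMD eigenvalue within $R/n$ of $\lambda$. These $n$ have density $\nu\{|\mathcal P\phi_\lambda|\ge\delta\}$, which is positive for small $\delta$.*

Some $n$ may have to be excluded. For instance, $\mathbf z_n=\mathbf 0$ gives $p_n(z)=z^n$ in DMD.

### 4.2. The effect of mean subtraction and of delays

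Let $\varepsilon_\lambda:=\|\phi_\lambda-\mathcal P\phi_\lambda\|$ be the error with which the observed space approximates the eigenfunction.

**Corollary 4.3 (Accuracy).** *There are absolute constants $\delta_0,C>0$ such that the following holds almost surely for $\lambda\in\Lambda$ and $0<\delta\le\delta_0$. For all $n$ outside a set of density at most $\varepsilon_\lambda^2/\delta^2$, there is a simple DMD eigenvalue $\zeta$ with*
$$|\zeta-\lambda|\le\frac{3\delta}{n},\qquad|\mathbf d_\zeta-\phi_\lambda(x)\boldsymbol\psi_\lambda|\le C\delta\,|\boldsymbol\psi_\lambda| .$$
*The distance from $\lambda$ to the nearest DMD eigenvalue is $o(1/n)$ if and only if $\phi_\lambda\in\mathcal V$.*

For small $\varepsilon_\lambda$, the eigenvalue error is thus typically $O(\varepsilon_\lambda/n)$. This is the resolution of the DFT multiplied by the approximation error of the dictionary.

**Corollary 4.4 (Pre-processing).** *Let $\mathcal V,\mathcal P,\Lambda,\varepsilon_\lambda$ refer to DMD, and let $\varepsilon^{\rm ms}_\lambda$ refer to $\mu$DMD. Let $\lambda\in\Lambda\setminus\{1\}$. If $\mathcal V$ contains the constants, then $\varepsilon_\lambda^{\rm ms}=\varepsilon_\lambda$. Otherwise,*
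$$(\varepsilon^{\rm ms}_\lambda)^2=\varepsilon_\lambda^2-\frac{\big|\int\mathcal P\phi_\lambda\,d\nu\big|^2}{\operatorname{dist}(1,\mathcal V)^2}.$$
*If the dictionary is augmented with $d$ time delays, both errors decrease to zero as $d\to\infty$.*

*Proof of Corollaries 4.2–4.4.* See Appendix A.3. ∎

### 4.3. Damped eigenvalues and the continuous spectrum

Define the *damping measure* of $p_n$ by
$$M_{n,\eta}:=\sum_{p_n(\zeta)=0,\ 0<|\zeta|^n\le\eta}|\zeta|^{2n}\log\frac1{|\zeta|^{2n}}\;\delta_{\zeta/|\zeta|}.$$
It uses the eigenvalues alone, and not the modes. Put
$$g_x:=\sum_i\overline{\chi_i(x)}\,\chi_i,\qquad\tau:=\sum_i\rho^c_{\chi_i}=\int\rho^c_{g_x}\,d\nu(x).$$
Neither depends on the choice of basis. For a scalar dictionary, $\tau$ is a constant multiple of $\rho^c_\psi$.

**Theorem 4.5 (Damping law).** *For either algorithm and every continuous $f$ on $\mathbb T$, the following hold.*

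1. *With no further assumption,*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\Big|\int_{\{\text{run is regular}\}}M_{n,\eta}(f)\,d\nu-\tau(f)\Big|=0 .$$
2. *Suppose that, for each $i$,*
$$\sup_{\xi\in\mathbb T}\int\Big|\sum_{j<N}\chi_i^c(x_j)\xi^j\Big|^4d\nu\le N^{2+o(1)}. \tag{2}$$
*Then, for every $\delta>0$,*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \nu\big\{|M_{n,\eta}(f)-\rho^c_{g_{x_n}}(f)|>\delta\big\}=0 .$$

*Proof.* See Appendix C. ∎

Condition (2) holds when the correlations and fourth-order cumulants of each $\chi_i^c$ are absolutely summable. If $\Lambda$ is empty, Theorem 4.1(1) shows that all eigenvalues are eventually damped. Part 2 then holds with no cutoff and a single limit.

### 4.4. A second DMD-DFT equivalence

Theorem 4.5 rests on a deterministic statement. Fix $B\ge1$ and an integer $K\ge2$. Put $T:=Kn$, and write $\operatorname{Av}_t$ for the average over $0\le t<T$.

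Let $(\mathbf b_j)$ be a $T$-periodic sequence of vectors with $|\mathbf b_j|\le B$ and leading coordinate $1$. Its DFT is given by
$$\mathbf b_j=\sum_{k<T}\boldsymbol\beta_k\omega_k^j,\qquad\omega_k:=e^{2\pi ik/T}.$$
Take any vectors $\mathbf v_t$ with $|\mathbf v_t|\le B$, and let $M_t$ be the damping measure of
$$z^n-\frac1n\sum_{j<n}\mathbf b_{t+j}^H\mathbf v_t\,z^j .$$
Every regular run produces a polynomial of this form (Lemma A.1). From the DFT alone, define $r_k:=|\boldsymbol\beta_k|^{1/n}$ and
$$\boldsymbol\Psi_t(\xi):=\sum_{|\boldsymbol\beta_k|\le\eta}\boldsymbol\beta_k^H\,\bar\omega_k^{\,t}\,S_{r_k}(\bar\omega_k\xi),$$
$$\mathcal E:=\Big(\log\frac1\eta\Big)^{-1/8}+\Big(\sum_{\eta^4\le|\boldsymbol\beta_k|\le\eta^{1/4}}|\boldsymbol\beta_k|^2\Big)^{1/2}.$$

**Theorem 4.6.** *There are $C$ and $\eta_0>0$, depending only on $B$ and $K$, with the following property. Let $\eta\le\eta_0$, let $f$ be continuous with $|f|\le1$, and let $n\ge n_0(B,K,\eta,f)$. Then*
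$$\operatorname{Av}_t\Big|M_t(f)-\int f\,|\boldsymbol\Psi_t\mathbf v_t|^2\,d\xi\Big|\le C\mathcal E. \tag{3}$$
*Moreover, for any numbers $0\le\alpha_t\le1$,*
$$\operatorname{Av}_t\,\alpha_t\|\boldsymbol\Psi_t\|_{L^2(\mathbb T)}^2\le C\big((\operatorname{Av}_t\alpha_t)^{1/2}+\mathcal E\big). \tag{4}$$

*Proof.* See Appendix B. ∎

## 5. Examples

**A standing wave.** Let $\Gamma$ be an ergodic rotation $x\mapsto x+\alpha$ of the circle, and let $\psi(x)=\cos x$. SVD-based DMD returns one eigenvalue, which tends to $\cos\alpha$. Companion DMD finds both $e^{\pm i\alpha}$ in the sense of Corollary 4.2, with $a_\lambda(x)=(1+e^{\mp2ix})/2$.

**A noisy oscillation with an offset.** Let $\psi$ be $b+e^{ix}$ plus bounded i.i.d. noise of mean zero and variance $\varsigma^2>0$. This fits our setting by taking the product of the rotation with a Bernoulli shift. Centered SVD-based DMD converges to the biased value $e^{i\alpha}/(1+\varsigma^2)$. The persistent eigenvalues of $\mu$DMD accumulate at $\lambda=e^{i\alpha}$ itself. Here
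$$\varepsilon_\lambda^2=\frac{\varsigma^2+|b|^2}{1+\varsigma^2+|b|^2},\qquad(\varepsilon_\lambda^{\rm ms})^2=\frac{\varsigma^2}{1+\varsigma^2}.$$
With $d$ delays, the second quantity becomes $\varsigma^2/(d+1+\varsigma^2)$.

**The doubling map.** Apply $\mu$DMD to $\Gamma(x)=2x \bmod 1$ with $\psi(x)=x$. Then $\Lambda$ is empty, and the normalized correlations are $2^{-|j|}$. Condition (2) follows from Khintchine's inequality for the binary digits. Hence the damping measure of a single run differs from
$$12\big(x_n-\tfrac12\big)^2\,\frac{3}{5-4\operatorname{Re}\xi}\,d\xi$$
by a measure that tends weakly to zero in probability.

**The Thue-Morse system.** The $\pm1$-valued coordinate function has a singular continuous spectral measure, the classical Riesz product. Every run of uncentered DMD is regular. By Theorem 4.5(1), the mean damping measure converges to that Riesz product.

## 6. Conclusions and future work

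For an ergodic system and a fixed bounded dictionary, over-sampled Companion DMD sees both parts of the Koopman spectrum. Persistent eigenvalues locate the visible point spectrum, and the decay of the others encodes the continuous spectrum. In this regime, mean subtraction loses only the eigenvalue $1$.

Three questions remain. We do not determine when the single-run law holds without (2). We do not allow the number of delays to grow with $n$. Finally, we work in exact arithmetic, so the finite-precision effect of large delays reported in [16] is not addressed.

## Appendix A. On the point spectrum

### A.1. The form of the DMD model

**Lemma A.1.** *Put $\mathbf b:=(1,\boldsymbol\chi)$. There is a constant $B$ such that, almost surely, every regular run satisfies*
$$c_j=\tfrac1n\,\mathbf b(x_j)^H\mathbf v,\qquad|\mathbf b|,\,|\mathbf v|\le B,$$
*where $\mathbf v=(-\tilde{\boldsymbol\chi}^H\mathbf v',\ \mathbf v')$ and $\mathbf v'=\mathbf G_n^{-1}(\boldsymbol\chi(x_n)-\tilde{\boldsymbol\chi})$. Moreover, $\mathbf v-(0,\boldsymbol\chi(x_n))\to\mathbf 0$.*

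*Proof.* The snapshots used in the fit equal $\mathbf A(\boldsymbol\chi(x_j)-\tilde{\boldsymbol\chi})$ for a fixed matrix $\mathbf A$ of full column rank. In a regular run, the matrix $\mathbf X_0:=[\boldsymbol\chi(x_j)-\tilde{\boldsymbol\chi}]_{j<n}$ has full row rank. Hence
$$(\mathbf A\mathbf X_0)^\dagger=\mathbf X_0^H(n\mathbf G_n)^{-1}\mathbf A^\dagger,$$
which gives the formula. The bounds hold because $\boldsymbol\chi$ is bounded. Finally, $\mathbf G_n\to\mathbf I$ and $\tilde{\boldsymbol\chi}\to\mathbf 0$ by Birkhoff's theorem. ∎

### A.2. Proof of Theorem 4.1

**Part 1.** Suppose $|z|^n\ge\eta$. The weights $|z|^{j-n}$, $0\le j<n$, are monotone and at most $1/\eta$. By Lemma A.1, uniformly in such $z$,
$$\Big|\sum_jc_jz^{j-n}\Big|\le B\sum_i\Big|\frac1n\sum_j\overline{\chi_i(x_j)}\,z^{j-n}\Big|+o(1).$$
Choose a finite set $\Lambda_\eta\subset\Lambda$ such that, for every $i$,
$$\chi_i=\sum_{\lambda\in\Lambda_\eta}\langle\chi_i,\phi_\lambda\rangle\phi_\lambda+\chi_i^c+\chi_i',\qquad\|\chi_i'\|<\frac{\eta}{4Bq}.$$
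The three parts contribute as follows.

- The terms $\chi_i'$ contribute at most $1/4+o(1)$ in total, by Birkhoff's theorem.
- The terms $\chi_i^c$ contribute $o(1)$, by (1) and summation by parts.
- Each eigenfunction contributes a bounded multiple of a geometric sum of modulus at most $(1+1/\eta)/(n|z-\lambda|)$.

If $z$ is farther than $R_\eta/n$ from $\Lambda_\eta$, with $R_\eta$ large enough, the total is eventually less than $1$. Then $p_n(z)\ne0$.

**Part 2.** Write $a_n:=a_\lambda(x_n)$, and note that $\lambda^{j-n}=\phi_\lambda(x_j)/\phi_\lambda(x_n)$. Lemma A.1 and Birkhoff's theorem give, uniformly in $J\le n$,
$$\sum_{j<J}c_j\lambda^{j-n}=\frac Jn\sum_i\frac{\langle\phi_\lambda,\chi_i\rangle\chi_i(x_n)}{\phi_\lambda(x_n)}+o(1)=\frac Jn\,a_n+o(1).$$
Summation by parts yields
$$\sum_{j<J}c_j\lambda^{j-n}e^{-sj/n}=a_n\int_0^{J/n}e^{-su}\,du+o(1), \tag{5}$$
uniformly in $J\le n$ and locally uniformly in $s$. Taking $J=n$ and multiplying by $e^s$ proves Part 2.

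**Part 3.** Hurwitz's theorem provides the simple zeros $\zeta_n$. Differentiating the convergence in Part 2 gives
$$p_n'(\zeta_n)=-n\lambda^{n-1}\big(e^{-s}F_a'(s)+o(1)\big).$$
The coefficient of $z^j$ in $p_n(z)/(z-\zeta_n)$ is $\zeta_n^{-j-1}\sum_{k\le j}c_k\zeta_n^k$. By (5), uniformly in $j$, this equals
$$\lambda^{n-1-j}\big(aI(j/n)+o(1)\big),\qquad I(u):=\int_0^ue^{su'}\,du'.$$

By Birkhoff's theorem, the averages of $\lambda^{-j}\mathbf z_j$ converge to $\phi_\lambda(x)\boldsymbol\psi_\lambda$. In $\mu$DMD we have $\lambda\neq1$, so the subtracted mean contributes nothing in the limit. One more summation by parts gives the stated convergence, with
$$w(a,s)=-\frac{ae^s}{F_a'(s)}\int_0^1I(u)\,du. \tag{6}$$
At a zero $s\neq0$ we have $a\int_0^1I=(1-a)/s$ and $sF_a'(s)=1-a-s$. A zero at $s=0$ forces $a=1$, and then $\int_0^1I=-F_1'(0)=1/2$. Both cases agree with the statement. ∎

### A.3. Proofs of the corollaries

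**Corollary 4.2.** For $a\ne0$, the function $sF_a(s)=s+a-ae^s$ has order one and is not a polynomial times an exponential. By Hadamard's factorization theorem, it has infinitely many zeros.

By compactness and Hurwitz's theorem, one open disc contains a zero of $F_a$ for every $a$ with $\delta\le|a|\le\|a_\lambda\|_\infty$. Theorem 4.1(2), applied along subsequences on which $a_\lambda(x_n)$ converges, now gives the eigenvalue within $R/n$. The density statement is Birkhoff's theorem.

Such eigenvalues have $|\zeta|^n$ bounded away from zero, which proves one inclusion. The other is Theorem 4.1(1).

**Corollary 4.3.** For $a$ near $1$, $F_a$ has a simple zero $s=2(1-a)+O(|1-a|^2)$. At this zero, (6) gives $w=1+O(|1-a|)$. Theorem 4.1(3), applied along subsequences, proves both bounds for all large $n$ with $|1-a_\lambda(x_n)|\le\delta$. Since $\int|1-a_\lambda|^2d\nu=\varepsilon_\lambda^2$, the remaining $n$ have density at most $\varepsilon_\lambda^2/\delta^2$.

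If $\phi_\lambda\in\mathcal V$, then $a_\lambda=1$ and $s_n\to0$. Otherwise, $a_\lambda(x_n)\to a\neq1$ along some subsequence, and $F_a(0)\ne0$. Along it, no eigenvalue comes within $o(1/n)$ of $\lambda$.

**Corollary 4.4.** The space $\mathcal V+\mathbb C1$ is the orthogonal sum of $\mathbb C1$ and the observed space of $\mu$DMD. Since $\phi_\lambda\perp1$, we get $\varepsilon^{\rm ms}_\lambda=\operatorname{dist}(\phi_\lambda,\mathcal V+\mathbb C1)$. Adjoining the vector $1-\mathcal P1$ to $\mathcal V$ gives the formula.

With $d$ delays, $\mathcal V$ contains $\frac1{d+1}\sum_{j\le d}\lambda^{-j}U^j\psi_i$. By the mean ergodic theorem, this converges to $\langle\psi_i,\phi_\lambda\rangle\phi_\lambda$, which is non-zero for some $i$. ∎

## Appendix B. Proof of Theorem 4.6

We construct a curve that does not depend on $t$, and show that nearly all the weight comes from evenly spaced zeros close to it. The sum over zeros then becomes an integral along the curve.

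Constants in $\lesssim$ and $O(\cdot)$ depend only on $B$ and $K$. We take $L_\eta:=\log(1/\eta)$ large, and then $n$ large.

### B.1. Coordinates and basic estimates

Write $z=e^{-s/n}$ with $s=L+iy$, and $\omega_k=e^{-iy_k/n}$. The variable $y$, and distances in it, are taken modulo $2\pi n$. The $y_k$ have spacing $2\pi/K$. Norms of functions of $y$ are $L^2(dy)$ norms over one period. For $L>0$, put
$$\kappa_k(s):=\frac1{n(1-\bar\omega_kz)},\qquad\sigma(s)^2:=\sum_k|\boldsymbol\beta_k|^2|\kappa_k(s)|^2,$$
$$\mathbf C_t(s):=\frac1n\sum_{j<n}\mathbf b_{t+j}^Hz^j=\sum_k\boldsymbol\beta_k^H\bar\omega_k^{\,t}\big(1-e^{-(s-iy_k)}\big)\kappa_k(s).$$
The zeros solve $e^{-s}=\mathbf C_t(s)\mathbf v_t$. A zero has *weight* $2Le^{-2L}$, and it enters $M_t$ when $L\ge L_\eta$.

**Kernel bounds.** Direct computation gives
$$|\kappa_k'/\kappa_k|\le1/L,\qquad\text{and hence}\qquad|\nabla\log\sigma|\le1/L. \tag{7}$$
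We also have $|\kappa_k|\ge1/(2n)$ and $\kappa_k(L+iy_k)\ge1/L$. For $L\ge1$,
$$|\kappa_k(s)|\lesssim\big(\min(L,n)+|y-y_k|\big)^{-1}.$$
Since $|\boldsymbol\beta_0|\ge1$ and $\sum_k|\boldsymbol\beta_k|^2\le B^2$, it follows for $L\ge1$ that
$$\sigma\ge\frac1{2n},\qquad\int\sigma(L+iy)^2dy\lesssim1,\qquad\sum_k\sigma(L+iy_k)^2\lesssim1. \tag{8}$$

**Averages over $t$.** Let $\mathbf C_t^{\mathcal A}$ be the part of $\mathbf C_t$ with $k$ in a set $\mathcal A$, and let $\operatorname{Re}s_0=L$. Combine the sub-mean-value property, Parseval's identity in $t$, and (7). This gives
$$\operatorname{Av}_t\sup_{|s-s_0|\le L/4}|\mathbf C^{\mathcal A}_t(s)|^2\lesssim\sum_{k\in\mathcal A}|\boldsymbol\beta_k|^2|\kappa_k(s_0)|^2. \tag{9}$$
Cauchy's estimate then gives
$$\operatorname{Av}_t\sup_{|s-s_0|\le L/8}|\mathbf C_t'(s)|^2\lesssim\sigma(s_0)^2/L^2. \tag{10}$$

**Counting zeros.** The entire function $1-e^s\mathbf C_t(s)\mathbf v_t$ has modulus at most $1+B^2e^{\max(\operatorname{Re}s,0)}$. On the line $\operatorname{Re}s=-2B^2$, its modulus is at least $1/2$. Apply Jensen's formula centered on that line. For all $t$, all $y$ and all $J\ge1$,
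$$\#\{\text{zeros with }|s-iy|\le J\}\lesssim J. \tag{11}$$

### B.2. The curve

Define
$$\ell(y):=\min\{L\ge2:\sigma(L+iy)\ge e^{-L}\},\qquad s_*(y):=\ell(y)+iy .$$
By (8), $\ell\le\log2n$. By (7), the function $L+\log\sigma$ has $L$-derivative at least $1/2$ for $L\geq2$, and $y$-derivative at most $1/L$ in modulus. Hence $\sigma(L+iy)\ge e^{-L}$ for all $L\ge\ell(y)$, with equality at $L=\ell(y)$ when $\ell(y)>2$. Implicit differentiation gives
$$|\ell(y)^2-\ell(y')^2|\le4|y-y'|. \tag{12}$$

Put $h_k:=\ell(y_k)$, and define
$$u_k(y):=\sqrt{\ell(y)/\pi}\;\kappa_k(s_*(y)),$$
$$\hat S_{k,h}(y):=\frac{S_{e^{-h/n}}(\bar\omega_ke^{-iy/n})}{\sqrt{2\pi n}}=\sqrt{\frac{n(1-e^{-2h/n})}{2\pi}}\;\kappa_k(h+iy).$$
Each $\hat S_{k,h}$ is a unit vector. By (12), $\ell(y)\le h_k+2|y-y_k|^{1/2}$. Therefore
$$\int_{|y-y_k|>D}|u_k|^2dy\lesssim h_k/D+D^{-1/2}. \tag{13}$$
The same tail bound holds for $\hat S_{k,h_k}$.

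For $|y-y_k|\le h_k^{3/2}$, (12) gives $|\ell(y)-h_k|\le4h_k^{1/2}$. By (7), $u_k=\hat S_{k,h_k}\big(1+O(h_k^{-1/2})\big)$ on that interval. Consequently,
$$\|u_k-\hat S_{k,h_k}\|^2\lesssim h_k^{-1/2},\qquad\|u_k\|\lesssim1. \tag{14}$$
These bounds remain true when $y_k$ is replaced by any real number.

Finally, $\langle S_r,S_{r'}\rangle=\sqrt{1-\varrho^2}$ with $\varrho=|r-r'|/(1-rr')$. For $r=e^{-h/n}$ and $r'=e^{-h'/n}$, we have $\varrho=\sinh\frac{|h-h'|}{2n}\big/\sinh\frac{h+h'}{2n}$. Convexity of $\sinh$ gives
$$\|\hat S_{k,h}-\hat S_{k,h'}\|\le\sqrt2\,\frac{|h-h'|}{h+h'}. \tag{15}$$

### B.3. The curve and the DFT

Split the period into
$$Y:=\{\ell\ge2L_\eta\},\qquad Y':=\{L_\eta/2\le\ell<2L_\eta\},\qquad Y'':=\{\ell<L_\eta/2\}.$$
Put
$$\mathbf A_t:=\sum_k\boldsymbol\beta_k^H\bar\omega_k^{\,t}u_k,\qquad\hat{\boldsymbol\Psi}_t(y):=(2\pi n)^{-1/2}\,\boldsymbol\Psi_t(e^{-iy/n}).$$

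**Lemma B.1.** $\operatorname{Av}_t\|\mathbf A_t1_Y-\hat{\boldsymbol\Psi}_t\|^2+\operatorname{Av}_t\|\mathbf A_t1_{Y'}\|^2\lesssim\mathcal E^2$.

*Proof.* Discard the indices with $\boldsymbol\beta_k=\mathbf 0$, and put $L_k:=\log(1/|\boldsymbol\beta_k|)$. By Parseval's identity, the left side equals $\sum_k|\boldsymbol\beta_k|^2\delta_k$, where
$$\delta_k:=\|u_k1_Y-1_{\{L_k\ge L_\eta\}}\hat S_{k,L_k}\|^2+\|u_k1_{Y'}\|^2\lesssim1 .$$
If $h_k>2$, then $e^{-h_k}=\sigma(h_k+iy_k)\ge|\boldsymbol\beta_k|/h_k$. Hence $h_k-\log h_k\le L_k$. We distinguish four cases.

*Case I: $L_k<L_\eta/4$.* Then $h_k\le L_\eta/3$. By (12), the distance from $y_k$ to $Y\cup Y'$ is $\gtrsim L_\eta^2$. So (13) gives $\delta_k\lesssim1/L_\eta$.

*Case II: $L_\eta/4\le L_k\le4L_\eta$.* These indices satisfy $\sum|\boldsymbol\beta_k|^2\le\mathcal E^2$.

*Case III: $L_k>4L_\eta$ and $h_k\le L_k-\sqrt{L_k}$.* Consider those with $\lfloor L_k\rfloor=J$, and put $L':=J+1-\sqrt J$. Then $L'\ge h_k$, so $\sigma(L'+iy_k)\ge e^{-L'}$. By (8), there are $\lesssim e^{2L'}$ such indices. They contribute $\lesssim e^{2L'-2J}\lesssim e^{-2\sqrt J}$, and the sum over $J$ is $\lesssim1/L_\eta$.

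*Case IV: the remaining indices.* Here $h_k/L_k=1+O(L_\eta^{-1/2})$ and $h_k\ge3L_\eta$. The interval $|y-y_k|\le h_k^{3/2}$ therefore lies in $Y$. By (13), (14) and (15), $\delta_k\lesssim L_\eta^{-1/2}$. ∎

### B.4. Unusually large values carry little weight

For a given $t$, call $s$ *high* if $L_\eta/2\le\operatorname{Re}s\le\log2n$ and $|\mathbf C_t(s)|\ge(\operatorname{Re}s)^4\sigma(s)$.

**Lemma B.2.** *The total weight of the high zeros, and the integral $\int_{\{s_*\ \mathrm{high}\}}\ell\,|\mathbf C_t(s_*)|^2dy$, both have $t$-average $\lesssim1/L_\eta$.*

*Proof.* Fix an integer $J\in[L_\eta/4,\log2n]$ and a point $s_0=J+iy$. Let $\mathcal D$ be the disc of radius $2$ about $s_0$. Put $Z_J(y):=\sup_{\mathcal D}|\mathbf C_t|^2$ if $\sup_{\mathcal D}|\mathbf C_t|\ge J^3\sigma(s_0)$, and $Z_J(y):=0$ otherwise.

There are $\lesssim J^4$ indices with $|y_k-y|\le J^4$. By the Cauchy-Schwarz inequality, their contribution to $\mathbf C_t$ on $\mathcal D$ is $\lesssim J^2\sigma(s_0)$. This is less than $J^3\sigma(s_0)/2$. If $\mathcal A$ is the set of the other indices, it follows that $Z_J(y)\le4\sup_{\mathcal D}|\mathbf C_t^{\mathcal A}|^2$. By (9),
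$$\operatorname{Av}_t\int Z_J\,dy\lesssim\sum_k|\boldsymbol\beta_k|^2\int_{|y-y_k|>J^4}\frac{dy}{|y-y_k|^2}\lesssim J^{-4}.$$

Now let $s$ be high, and put $J=\lfloor\operatorname{Re}s\rfloor$. By (7), $|\mathbf C_t(s)|^2\le Z_J(y)$ whenever $|y-\operatorname{Im}s|\le1$. A zero at $s$ has weight $\lesssim J|\mathbf C_t(s)|^2$. By (11), each pair $(J,y)$ is associated with $\lesssim J$ zeros. So both quantities in the lemma are $\lesssim\sum_JJ^2\int Z_J\,dy$, and the claim follows. ∎

### B.5. From the sum over zeros to an integral: proof of (3)

Put $H:=L_\eta^{1/8}$. Let $W(y)$ be $1/H$ times the total weight of the zeros with $\operatorname{Re}s\ge L_\eta$ and $|\operatorname{Im}s-y|\le\pi H$. Then $\frac1{2\pi}\int W\,dy=M_t(1)$. For large $n$, uniform continuity of $f$ gives
$$\Big|M_t(f)-\frac1{2\pi}\int W(y)f(e^{-iy/n})\,dy\Big|\le M_t(1)/L_\eta .$$
It suffices to prove
$$\operatorname{Av}_t\int\Big|\frac{W}{2\pi}-|\hat{\boldsymbol\Psi}_t\mathbf v_t|^2\Big|\,dy\lesssim\mathcal E. \tag{16}$$
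Indeed, $\operatorname{Av}_t\|\hat{\boldsymbol\Psi}_t\|^2\le B^2$ and $\mathcal E\le1+B$. So (16) implies $\operatorname{Av}_tM_t(1)\lesssim1$, and then (3).

**Step 1: The set $Y''$.** On $Y''$ we have $\sigma(L_\eta/2+iy)\ge e^{-L_\eta/2}$. By (8), $Y''$ has length $\lesssim e^{L_\eta}$. By (11), $W\lesssim L_\eta^2e^{-2L_\eta}$ everywhere. Hence $\int_{Y''}W\lesssim1/L_\eta$.

**Step 2: Zeros far from the curve.** Fix $y\in Y\cup Y'$. Write $\ell=\ell(y)$, $\sigma_*=\sigma(s_*)=e^{-\ell}$ and $R=\ell^{1/4}$, so that $R\ge\pi H$. By (14),
$$\int\ell\,\sigma(s_*)^2\,dy=\pi\sum_k|\boldsymbol\beta_k|^2\|u_k\|^2\lesssim1. \tag{17}$$
Consider the rectangle
$$\mathcal Q:=\{|\operatorname{Re}s-\ell|\le R,\ |\operatorname{Im}s-y|\le\pi H\}.$$
Let $W^\circ(y)$ be $1/H$ times the total weight of all zeros in $\mathcal Q$.

By (11), the zeros counted in $W(y)$ to the right of $\mathcal Q$ have weight
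$$\lesssim\sum_{J\ge\ell+R-1}J^2e^{-2J}\lesssim\sigma_*^2 .$$
A zero counted in $W(y)$ to the left of $\mathcal Q$ satisfies $|\mathbf C_t(s)|\ge e^R\sigma_*/B$. Since (7) gives $\sigma(s)\lesssim\ell\sigma_*$, that zero is high. By (17) and Lemma B.2, the zeros outside $\mathcal Q$ contribute $\lesssim1/L_\eta$ to $\operatorname{Av}_t\int_{Y\cup Y'}W$.

**Step 3: Zeros near the curve.** Put
$$\gamma:=\mathbf C_t(s_*)\mathbf v_t,\qquad\Delta:=\sup_{|s-s_*|\le3R}|\mathbf C_t(s)\mathbf v_t-\gamma| .$$
By (9) and (10), $\operatorname{Av}_t|\gamma|^2\lesssim\sigma_*^2$ and $\operatorname{Av}_t\Delta^2\lesssim\ell^{-3/2}\sigma_*^2$.

Suppose first that $|\gamma|\le\ell^{1/8}\Delta$. There are $\lesssim\ell$ zeros in $\mathcal Q$, each of weight $\lesssim\ell^{5/4}\Delta^2$. So $W^\circ+\ell|\gamma|^2\lesssim\ell^{9/4}\Delta^2$. The $t$-average of the right side is $\lesssim\ell^{3/4}\sigma_*^2$.

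Suppose instead that $|\gamma|>\ell^{1/8}\Delta$. On the disc $|s-s_*|\le3R$, write $\mathbf C_t(s)\mathbf v_t=\gamma e^{-\vartheta(s)}$, with $\vartheta$ analytic and $|\vartheta|\le2\ell^{-1/8}$. The zeros in this disc solve
$$s-\vartheta(s)\in-\log\gamma+2\pi i\mathbb Z .$$
By Rouché's theorem, each point of this lattice within $1/2$ of $\mathcal Q$ has exactly one zero within $1/2$ of it. Every zero in $\mathcal Q$ arises in this way. So $\mathcal Q$ contains at most $H+2$ zeros, each of weight $2\ell|\gamma|^2\big(1+O(\ell^{-1/8})\big)$. There are three possibilities.

- If $\big|\log|\gamma|+\ell\big|\le R-1$, then $\mathcal Q$ contains at least $H-2$ zeros. Hence $W^\circ=2\ell|\gamma|^2\big(1+O(L_\eta^{-1/8})\big)$.
- If $|\gamma|<e^{1-R}\sigma_*$, then $W^\circ+\ell|\gamma|^2\lesssim\sigma_*^2$.
- If $|\gamma|>e^{R-1}\sigma_*$, then $s_*$ is high, and $W^\circ+\ell|\gamma|^2\lesssim\ell\,|\mathbf C_t(s_*)|^2$.

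Combining all cases with (17) and Lemma B.2, we obtain
$$\operatorname{Av}_t\int_{Y\cup Y'}\big|W^\circ-2\ell|\gamma|^2\big|\,dy\lesssim L_\eta^{-1/8}.$$

**Step 4: Conclusion.** The function $\sqrt{\ell/\pi}\,\gamma$ differs from $\mathbf A_t\mathbf v_t$ only through the factors $1-e^{-(s_*-iy_k)}$. On $Y\cup Y'$, the squared norm of the difference has $t$-average $\lesssim e^{-L_\eta}$. Therefore
$$\operatorname{Av}_t\int_{Y\cup Y'}\Big|\frac{W^\circ}{2\pi}-|\mathbf A_t\mathbf v_t|^2\Big|\,dy\lesssim L_\eta^{-1/8}.$$
For $y\in Y$, the rectangle $\mathcal Q$ lies in $\operatorname{Re}s\ge L_\eta$. So, apart from the zeros handled in Step 2, $W=W^\circ$ on $Y$ and $0\le W\le W^\circ$ on $Y'$. Lemma B.1 and the Cauchy-Schwarz inequality now give (16). ∎

### B.6. Uniform integrability: proof of (4)

By Lemma B.1 and the Cauchy-Schwarz inequality, it suffices to show that $\operatorname{Av}_t\|\mathbf A_t\|^4\lesssim1$. We know from (14) that $\operatorname{Av}_t\|\mathbf A_t\|^2\lesssim1$. By the John-Nirenberg inequality, it remains to bound the mean oscillation of $t\mapsto\|\mathbf A_t\|$ on every interval of integers. This strategy is borrowed from Rubio de Francia [14].

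Keep the curve fixed. For any bounded sequence $\mathbf b'$, put
$$\mathbf A_t[\mathbf b']:=\sqrt{\frac\ell\pi}\;\frac1n\sum_{j\ge0}(\mathbf b'_{t+j})^He^{-js_*/n},$$
so that $\mathbf A_t=\mathbf A_t[\mathbf b]$. Plancherel's theorem and (14), used for all real frequencies, give
$$\sum_{t\in\mathbb Z}\|\mathbf A_t[\mathbf b']\|^2\lesssim\sum_j|\mathbf b'_j|^2. \tag{18}$$

Let $Y_D:=\{D\le\ell<2D\}$ for $D=2,4,8,\dots$, up to $\log2n$. The Hardy-Littlewood theorem bounds the $L^2$ norm of the radial maximal function of an $H^2$ function by a constant times its $H^2$ norm. Applied on the disc $|z|\le e^{-D/n}$, it gives
$$\|\mathbf A_t[\mathbf b']1_{Y_D}\|^2\lesssim\frac Dn\sum_{j\ge0}|\mathbf b'_{t+j}|^2e^{-2jD/n}. \tag{19}$$

Take an interval $[t_0,t_1)$ of length $N$, and let $t$ lie in it. Let $Y^+$ be the union of the $Y_D$ with $D\ge n/N$, and let $Y^-$ be the union of the others.

On $Y^+$, split $\mathbf b$ at time $t_1+N$. By (18), the part supported in $[t_0,t_1+N)$ has mean squared norm $\lesssim1$ over the interval. By (19), the later part has squared norm $\lesssim\sum_{D\ge n/N}e^{-2ND/n}\lesssim1$.

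On $Y^-$, use the identity
$$\mathbf A_t=\mathbf A_t[\mathbf b1_{[t_0,t_1)}]+e^{-(t_1-t)s_*/n}\mathbf A_{t_1}.$$
On $Y_D$, the first term has squared norm $\lesssim ND/n$ by (19). The exponential has modulus $1+O(ND/n)$, and $\|\mathbf A_{t_1}1_{Y_D}\|\lesssim1$. So $|\mathbf A_t|-|\mathbf A_{t_1}|$ has squared norm $\lesssim\sum_{D<n/N}ND/n\lesssim1$ on $Y^-$.

Thus $\|\mathbf A_t\|$ differs from the constant $\|\mathbf A_{t_1}1_{Y^-}\|$ by $O(1)$ on average over the interval. ∎

## Appendix C. Proof of Theorem 4.5

We may assume $|f|\le1$. Fix $K$ and put $T=Kn$. Let $\mathbf b_j:=(1,\boldsymbol\chi(x_j))$ for $0\le j<T$, extended periodically. Let $\boldsymbol\beta_k^c$ be the DFT of $(0,\boldsymbol\chi^c(x_j))_{j<T}$.

### C.1. Small Fourier coefficients carry the continuous spectrum

**Lemma C.1.** *There is a deterministic function $\epsilon(\eta)$, tending to zero with $\eta$, such that almost surely*
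$$\limsup_{T\to\infty}\sum_k\big|\boldsymbol\beta_k1_{\{|\boldsymbol\beta_k|\le\eta\}}-\boldsymbol\beta_k^c\big|^2\le\epsilon(\eta)^2 .$$
*Also, $\sum_k|\boldsymbol\beta_k^c|^2f(\omega_k)\to\tau(f)$ almost surely.*

*Proof.* The sequence $\boldsymbol\beta^p:=\boldsymbol\beta-\boldsymbol\beta^c$ is the DFT of a function in the closed span of the eigenfunctions. Given $\delta>0$, approximate that function to within $\delta$ in $L^2$ by a finite sum of eigenfunctions. The DFT of $(\lambda^j)_{j<T}$ is $O(1/(1+d))$ at $d$ grid steps from $\lambda$. By Birkhoff's theorem and Parseval's identity, there is therefore a deterministic $N(\delta)$ such that $\boldsymbol\beta^p$ eventually has $\ell^2$ norm at most $2\delta$ outside some $N(\delta)$ indices.

By (1), $\max_k|\boldsymbol\beta_k^c|\to0$. At most $B^2/\eta^2$ indices have $|\boldsymbol\beta_k|>\eta$, so $\boldsymbol\beta^c$ has norm $o(1)$ on them. On the other indices, eventually $|\boldsymbol\beta_k^p|\le2\eta$. The first claim follows with $\epsilon(\eta):=\inf_\delta\big(2\delta+2\eta\sqrt{N(\delta)}\big)$.

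For $f(\xi)=\xi^l$, the sum in the second claim is a cyclic autocorrelation of $\boldsymbol\chi^c(x_j)$. It converges to $\tau(\xi^l)$ by Birkhoff's theorem. Uniform approximation gives the claim for every continuous $f$. ∎

Call a quantity *negligible* if the upper limit of its modulus, as $n\to\infty$, is almost surely bounded by a deterministic function of $\eta$ that tends to zero. That function may depend on $K$. Lemma C.1, applied at $\eta^{1/4}$ and at $\eta^5$, shows that $\mathcal E$ is negligible.

### C.2. Sliding windows

Put $\boldsymbol\chi_t:=\boldsymbol\chi(x_{(t+n)\bmod T})$, and choose the vectors $\mathbf v_t$ as follows.

- If $t<T-n$ and the run starting at $x_t$ is regular, take the vector of Lemma A.1. Then $M_t$ is the damping measure of that run.
- If $t<T-n$ and the run is not regular, take $\mathbf v_t=\mathbf 0$. Then $M_t=0$.
- If $t\ge T-n$, take $\mathbf v_t=(0,\boldsymbol\chi_t)$.

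Birkhoff sums over subintervals of $[0,T)$ differ from their expectations by $o(n)$, uniformly. Hence $\max_t|\mathbf v_t-(0,\boldsymbol\chi_t)|\to0$ almost surely.

The leading coordinate of $\boldsymbol\beta_k$ vanishes for $k\ne0$, and $|\boldsymbol\beta_0|>\eta$. So the leading coordinate of $\boldsymbol\Psi_t$ is zero, and we drop it. Put $\mathbf Q_t:=\int f\,\boldsymbol\Psi_t^H\boldsymbol\Psi_t\,d\xi$. By (3),
$$\operatorname{Av}_t\big|M_t(f)-\boldsymbol\chi_t^H\mathbf Q_t\boldsymbol\chi_t\big|\quad\text{is negligible.} \tag{20}$$

### C.3. Proof of Part 1

**Step 1: Averaging out the last snapshot.** For $|\boldsymbol\beta_k|\ge1/T$ we have $1-r_k\le(\log T)/n$. The other coefficients satisfy $\sum|\boldsymbol\beta_k|^2\le1/T$. Since $\int|1-\xi|^2|S_r|^2d\xi=2(1-r)$, Parseval's identity gives
$$\operatorname{Av}_t\|\boldsymbol\Psi_{t+1}-\bar\xi\,\boldsymbol\Psi_t\|^2\to0,\qquad\text{and so}\qquad\operatorname{Av}_t\|\mathbf Q_{t+1}-\mathbf Q_t\|\to0 .$$
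Fix $J$, and put $\boldsymbol\Pi_t:=\frac1J\sum_{j<J}\boldsymbol\chi_{t+j}\boldsymbol\chi_{t+j}^H$. By periodicity,
$$\operatorname{Av}_t\,\boldsymbol\chi_t^H\mathbf Q_t\boldsymbol\chi_t=\operatorname{Av}_t\operatorname{tr}(\mathbf Q_t\boldsymbol\Pi_t)+o(1).$$

The matrices $\boldsymbol\Pi_t$ are uniformly bounded. By Birkhoff's theorem, $\operatorname{Av}_t\|\boldsymbol\Pi_t-\mathbf I\|$ converges to a constant. By the mean ergodic theorem, that constant tends to zero as $J\to\infty$. Moreover,
$$|\operatorname{tr}\mathbf Q_t(\boldsymbol\Pi_t-\mathbf I)|\le\|\boldsymbol\Pi_t-\mathbf I\|\,\|\boldsymbol\Psi_t\|^2 .$$
Apply (4), and let $J\to\infty$. Together with (20), this shows that $\operatorname{Av}_tM_t(f)-\operatorname{Av}_t\operatorname{tr}\mathbf Q_t$ is negligible.

**Step 2: Identifying the limit.** By Parseval's identity,
$$\operatorname{Av}_t\operatorname{tr}\mathbf Q_t=\sum_{|\boldsymbol\beta_k|\le\eta}|\boldsymbol\beta_k|^2\int f(\xi)\,|S_{r_k}(\bar\omega_k\xi)|^2d\xi .$$
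The Poisson integral here is $f(\omega_k)+o(1)$, uniformly over the indices with $|\boldsymbol\beta_k|\ge1/T$. By Lemma C.1, $\operatorname{Av}_tM_t(f)-\tau(f)$ is negligible.

**Step 3: Removing the periodization.** Apply (3), with $K=2$, to the sequence with period $\mathbf b_{T-n},\dots,\mathbf b_{T+n-1}$. This gives
$$\sum_{T-n\le t<T}M_t(1)\le C'n,$$
where $C'$ depends only on $B$.

For each $t<T-n$, invariance of $\nu$ shows that $M_t(f)$ has expectation
$$I_{n,\eta}:=\int_{\{\text{run is regular}\}}M_{n,\eta}(f)\,d\nu .$$
The average $\operatorname{Av}_tM_t(1)$ is bounded by a deterministic constant. The reverse Fatou lemma therefore yields
$$\limsup_{\eta\to0}\ \limsup_{n\to\infty}\big|(1-1/K)\,I_{n,\eta}-\tau(f)\big|\le C'/K .$$
Since $I_{n,\eta}$ does not depend on $K$, letting $K\to\infty$ completes the proof. ∎

### C.4. Proof of Part 2

Take $K=2$ and $r:=T^{-1/(2n)}$. We write $o_P(1)$ for quantities that tend to zero in probability.

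**Step 1: One radius suffices.** By (2), $\int\sum_k|\boldsymbol\beta_k^c|^4d\nu\le T^{-1+o(1)}$. Fix $0<\delta'<1/4$, and divide the indices into three groups.

- At most $B^2T^{1-2\delta'}$ indices have $|\boldsymbol\beta_k|\ge T^{-1/2+\delta'}$. By the Cauchy-Schwarz inequality, $\boldsymbol\beta^c$ has norm $o_P(1)$ on them.
- The indices with $|\boldsymbol\beta_k|\le T^{-1/2-\delta'}$ satisfy $\sum|\boldsymbol\beta_k|^2\le T^{-2\delta'}$.
- For all other indices, (15) gives $\|S_{r_k}-S_r\|\lesssim\delta'$.

Let $\boldsymbol\Psi^\circ_t:=\sum_k(\boldsymbol\beta_k^c)^H\bar\omega_k^{\,t}S_r(\bar\omega_k\xi)$, again without the leading coordinate. Since $\delta'$ is arbitrary, Parseval's identity and Lemma C.1 give
$$\operatorname{Av}_t\|\boldsymbol\Psi_t-\boldsymbol\Psi_t^\circ\|^2\lesssim\epsilon(\eta)^2+o_P(1). \tag{21}$$

**Step 2: An ergodic average.** Let $\mathbf y_j:=\boldsymbol\chi^c(x_{j\bmod T})$. Then
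$$\boldsymbol\Psi_t^\circ(\xi)=\sqrt{1-r^2}\sum_{j\ge0}\mathbf y_{t+j}^H(r\xi)^j .$$
For $l\ge0$, it follows that
$$\int\xi^l(\boldsymbol\Psi_t^\circ)^H\boldsymbol\Psi_t^\circ\,d\xi=r^l(1-r^2)\sum_{j\ge0}r^{2j}\,\mathbf y_{t+j+l}\,\mathbf y_{t+j}^H .$$
For $t<n$, periodization affects only terms of total weight at most $r^{2(n-l)}$, which tends to zero. The expression is thus asymptotically an Abel mean along the trajectory, with $r\to1$.

By the $L^1$ ergodic theorem, it converges in $L^1(\nu)$ to the matrix with entries $\langle U^l\chi_i^c,\chi_{i'}^c\rangle$. The convergence is uniform in $t<n$, because $\nu$ is invariant. The quadratic form of this matrix at $\boldsymbol\chi(x)$ is $\rho^c_{g_x}(\xi^l)$.

**Step 3: Conclusion.** Approximate $f$ uniformly by trigonometric polynomials, and combine Step 2 with (20) and (21). We obtain
$$\frac1n\sum_{t<n}\big|M_t(f)-\rho^c_{g_{x_{t+n}}}(f)\big|\le\epsilon'(\eta)+o_P(1),$$
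where $\epsilon'(\eta)$ is deterministic and tends to zero with $\eta$.

Truncate each term at $1$ and take expectations. All the terms have the same distribution, and a run is regular with probability tending to one. Hence
$$\limsup_{n\to\infty}\int\min\big(1,\ |M_{n,\eta}(f)-\rho^c_{g_{x_n}}(f)|\big)\,d\nu\le\epsilon'(\eta).$$
Markov's inequality completes the proof. ∎
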